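# Extrinsic finite differences on manifolds: the sharp Hölder threshold for saving retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods on a $d$-dimensional submanifold can save a factor $d$ in retractions by taking finite differences along tangent lines, off the manifold. The known guarantee requires an objective that is smooth in the ambient space. We determine how much ambient regularity is needed. Let the objective be smooth along the manifold and $\alpha$-Hölder around it. For $\alpha>1/2$, a deterministic method finds an $\epsilon$-critical point with $O(\epsilon^{-2})$ retractions. For $\alpha\le1/2$ and large $d$, every deterministic method needs $\Omega(d\epsilon^{-2})$ retractions, even if function evaluations are free. At $\alpha=1/2$, randomization removes this factor: central differences with random stepsizes at a random base point need $O(\epsilon^{-2})$ retractions and polynomially many evaluations. For every $\alpha<1/2$, randomized methods also need a number of retractions that grows like a power of $d$.

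## 1 Introduction

We study the minimization of a function $f$ over a $d$-dimensional submanifold $\mathcal M$ of $\mathbb R^n$ when derivatives of $f$ are unavailable. Taminiau, Massart and Grapiglia [14] count function evaluations and retractions separately for this problem. Their intrinsic method, Int-RFD, evaluates $f$ only on $\mathcal M$ and reaches an $\epsilon$-critical point with $O(d\epsilon^{-2})$ evaluations and retractions. Their extrinsic method, Ext-RFD, evaluates $f$ on tangent lines and needs only $O(\epsilon^{-2})$ retractions. Its analysis assumes that $f$ has a Lipschitz gradient on all of $\mathbb R^n$.

In several applications, however, the manifold lies in the set where the ambient function is singular. The sum of the square roots of the singular values is smooth on the matrices of a fixed rank, but only $\frac12$-Hölder across them. The same square root appears in the Bures–Wasserstein distance between low-rank positive semidefinite matrices [11]. The spectral abscissa is typically smooth along a manifold of matrices with fixed Jordan structure, and a block of size $m$ makes it only $\frac1m$-Hölder nearby [4]. This leads to our question: *how regular must $f$ be off the manifold for extrinsic evaluations to save retractions?*

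We are not aware of earlier work on this question. Intrinsic gradient estimators [10, 14] need no ambient regularity, but pay one retraction per evaluation. Analyses of inexact function values [2, 9] treat a fixed noise level, whereas here the error shrinks with the stepsize and can be removed by paying for a retraction. In [15], the objective is non-Lipschitz along the manifold itself. The lower bounds of [5] and [16], the latter counting projections, concern smooth objectives and have order $\epsilon^{-2}$, with no factor $d$.

We make three contributions, which together locate the threshold for both deterministic and randomized methods.

1. The extrinsic scheme survives for every Hölder exponent $\alpha>1/2$ (Theorem 3.1), by an elementary estimate. At $\alpha=1/2$ its error no longer tends to zero with the stepsize. We show that the errors at different scales cancel at a random base point, which restores the $O(\epsilon^{-2})$ bound (Theorem 3.4).
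2. For $\alpha\le1/2$, deterministic methods need $\Omega(d\epsilon^{-2})$ retractions (Theorem 4.1). Int-RFD is therefore optimal among them, although it never leaves the manifold.
3. For $\alpha<1/2$, randomized methods need at least $d^{c(\alpha)}$ retractions, with $c(\alpha)>0$, already at constant accuracy (Theorem 5.1).

Several tools are borrowed. The square-function estimate in Lemma 3.3 is of the type used by Dorronsoro [6]. Section 4 uses a resisting oracle [13], with a chain structure and radial confinement modeled on [5]. Section 5 uses the likelihood-ratio bound of differential privacy [7] and an embedding theorem of Hunt and Kaloshin [8].

Section 2 gives the model and two auxiliary lemmas. Section 3 presents the methods, and Sections 4 and 5 prove the lower bounds.

**Notation:** Norms are Euclidean or operator norms, and $\operatorname{Proj}_x$ is the orthogonal projection onto $T_x\mathcal M$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\operatorname{sq}(t)=\operatorname{sign}(t)|t|^{1/2}$. We fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$.

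## 2 Preliminary material

### 2.1 Basic tools and definitions

Let $\mathcal M\subset\mathbb R^n$ be a $C^1$ submanifold with the induced metric. A retraction is a family of $C^1$ maps $R_x:T_x\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. A point $x\in\mathcal M$ is $\epsilon$-critical if $\|\operatorname{grad}f(x)\|\le\epsilon$.

A *method* is given $x_0\in\mathcal M$, its tangent space, and the constants below. It may evaluate $f$ anywhere. It may also call the retraction at $(x,\eta)$, where $x$ is $x_0$ or a previously returned point. The call returns $R_x(\eta)$ and the tangent space there. The method has no other access to $\mathcal M$, and it outputs one of these points. Both methods of [14] fit this model. Arithmetic is exact.

### 2.2 Problem assumptions and auxiliary results

**A1.** For every $x\in\mathcal M$, the function $f\circ R_x$ has an $L$-Lipschitz gradient.

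**A2.** $f(x_0)-\inf_{\mathcal M}f\le\Delta$.

**A3.** For every $x\in\mathcal M$, the differential $DR_x$ is $\beta$-Lipschitz.

**A4.** $|f(y)-f(z)|\le H\|y-z\|^\alpha$ for all $y,z\in\mathbb R^n$ with $\|y-z\|\le1$, where $0<\alpha\le1$.

A1 implies the pullback inequality assumed in [3, 14], so the guarantees of Int-RFD hold in this class. A4 replaces ambient smoothness. The first lemma is the usual descent estimate.

**Lemma 2.1.** *Assume A1 and A2. Let $K=\lceil16L\Delta\epsilon^{-2}\rceil$ and $x_{k+1}=R_{x_k}(-g_k/L)$. Suppose that, conditionally on the past,*
$$\mathbb E\|g_k-\operatorname{grad}f(x_k)\|^2\le\tfrac1{16}\big(\epsilon^2+\|\operatorname{grad}f(x_k)\|^2\big).\tag{1}$$
*Then $\frac1K\sum_{k<K}\mathbb E\|\operatorname{grad}f(x_k)\|^2\le\epsilon^2/5$.*

*Proof.* By A1,
$$2L\big(f(x_k)-f(x_{k+1})\big)\ge\|\operatorname{grad}f(x_k)\|^2-\|g_k-\operatorname{grad}f(x_k)\|^2.$$
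Taking expectations and summing gives $\frac{15}{16}\sum_{k<K}\mathbb E\|\operatorname{grad}f(x_k)\|^2\le2L\Delta+K\epsilon^2/16\le3K\epsilon^2/16$. ∎

The second lemma builds our hard instances.

**Lemma 2.2.** *Let $\Lambda\ge2$, $\varphi:\mathbb R^d\to\mathbb R^p$, $g:\mathbb R^{d+p}\to\mathbb R$ and $F(x)=g(x,\varphi(x))$. Suppose that $D\varphi$ and $\nabla F$ are $\Lambda$-Lipschitz, and that*
$$\|D\varphi\|\le\Lambda(1+\|\nabla F\|),\qquad|g(y)-g(z)|\le\Lambda\max\{\|y-z\|,\|y-z\|^\alpha\}.$$
*Let $\mathcal M$ be the graph of $\varphi/\Lambda$, and let $f(x,y)=g(x,\Lambda y)/\Lambda^2$. Then there is a retraction for which A1, A3 and A4 hold with $L=\beta=H=1$. Each call to it reveals only $\varphi$ and $D\varphi$ at one point chosen by the method. If $\epsilon\le1/(3\Lambda^2)$ and the point above $x$ is $\epsilon$-critical, then $\|\nabla F(x)\|\le3\Lambda^2\epsilon$.*

*Proof.* Send the tangent vector $\eta=(v,D\varphi(x)v/\Lambda)$ to the point above $x+v$. The pullback of $f$ is $F(x+v)/\Lambda^2$. Since $v$ is linear in $\eta$ and $\|v\|\le\|\eta\|$, A1 and A3 hold. A4 follows from the bound on $g$. Finally, $\|\eta\|\le(2+\|\nabla F\|)\|v\|$, so
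$$\|\operatorname{grad}f\|\ge\frac{\|\nabla F\|}{\Lambda^2(2+\|\nabla F\|)}.$$
This gives the last claim. ∎

## 3 Extrinsic finite-difference methods for $\alpha\ge1/2$

Above the threshold, the scheme of [14] needs only a different finite-difference stepsize.

**Theorem 3.1.** *Assume A1–A4 with $\alpha>1/2$. A deterministic method finds an $\epsilon$-critical point with $K=\lceil16L\Delta\epsilon^{-2}\rceil$ retractions and $(d+1)K$ function evaluations.*

*Proof.* Let $e_1,\dots,e_d$ be an orthonormal basis of $T_x\mathcal M$, and set $g=\sum_lh^{-1}(f(x+he_l)-f(x))e_l$. By A3, $\|R_x(he_l)-x-he_l\|\le\beta h^2/2$. For $\beta h^2\le2$, A1 and A4 give
$$\|g-\operatorname{grad}f(x)\|\le\sqrt d\,\Big(\tfrac12Lh+H(\beta/2)^\alpha h^{2\alpha-1}\Big).\tag{2}$$
Choose $h$ so that this is at most $\epsilon/4$. By Lemma 2.1, some iterate has gradient norm at most $\epsilon/2$. The iterate with the smallest $\|g_k\|$ therefore has $\|g_k\|\le3\epsilon/4$, and is $\epsilon$-critical. ∎

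At $\alpha=1/2$, the last term of (2) does not depend on $h$. We then average over many scales. For a sufficiently large absolute constant $C_*$, set
$$s=\frac{\min\{\epsilon/L,\,1/\beta,\,1\}}{100d},\qquad q=\Big\lceil\frac{C_*dH^2\beta}{\epsilon^2}\Big\rceil,\qquad J=q^4,\qquad r_j=\frac{2^{-j}s}{4d}.$$

> **Algorithm 1: Multiscale extrinsic gradient at $x$**
>
> **Step 0.** Choose an orthonormal basis $e_1,\dots,e_d$ of $T_x\mathcal M$.
>
> **Step 1.** Draw $z$ uniformly from the ball $B_s\subset T_x\mathcal M$ of radius $s$, and compute $y=R_x(z)$. Let $v_l\in T_y\mathcal M$ satisfy $\operatorname{Proj}_xv_l=e_l$.
>
> **Step 2.** For each $l$, draw $q$ independent stepsizes $r=r_jU$, with $j$ uniform in $\{1,\dots,J\}$ and $U$ uniform in $[1,2]$. Let $g^{(l)}$ be the average of the corresponding quotients
> $$\frac{f(y+rv_l)-f(y-rv_l)}{2r}.$$
>
> **Step 3.** Return $g=\sum_lg^{(l)}e_l$.

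The algorithm uses one retraction. To analyze it, we write $\mathcal M$ locally as a graph over $T_x\mathcal M$. Put
$$\Phi(z)=\operatorname{Proj}_x(R_x(z)-x),\qquad\psi=R_x\circ\Phi^{-1},\qquad F=f\circ\psi.$$

**Lemma 3.2.** *On the ball of radius $1/(4\beta)$, the map $\psi$ is well defined, $D\psi$ is $16\beta$-Lipschitz, and*
$$\|\nabla F(w)-\operatorname{grad}f(x)\|\le4\|w\|\big(L+\beta\|\operatorname{grad}f(x)\|\big).\tag{3}$$
*In Algorithm 1, $y=\psi(w)$ and $v_l=D\psi(w)e_l$, where $w=\Phi(z)$. The density $p$ of $w$ is at most $2/|B_s|$. The $(s/d)$-neighborhood of its support has volume at most $C|B_s|$, and*
$$\|p(\cdot-\tau)-p\|_{L^1}\le Cd\|\tau\|/s\qquad\text{for }\|\tau\|\le s/d.\tag{4}$$

*Proof.* We have $\|D\Phi(z)-I\|\le\beta\|z\|$. The restriction of $\Phi$ to $B_{1/(2\beta)}$ therefore has a $2$-Lipschitz inverse defined on $B_{1/(4\beta)}$.

The Lipschitz bound follows from $D\psi=DR_x\,(D\Phi)^{-1}$, with $\|DR_x\|\le3/2$ and $\|(D\Phi)^{-1}\|\le2$. Inequality (3) follows from $\nabla F=(D\Phi)^{-T}\nabla(f\circ R_x)$ and A1. Since $\operatorname{Proj}_xD\psi=I$, we get $v_l=D\psi(w)e_l$.

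On $B_{3s}$, the function $\det D\Phi$ takes values in $[\frac12,2]$ and is $Cd\beta$-Lipschitz. The $\|\tau\|$-neighborhood of $\Phi(B_s)$ lies in $\Phi(B_{s+2\|\tau\|})$, whose volume exceeds that of $\Phi(B_s)$ by at most $Cd\|\tau\||B_s|/s$. The claims about $p$ follow by a change of variables. ∎

Fix $e=e_l$, and write $v(w)=D\psi(w)e$ and $\delta=4H\sqrt\beta$. The error caused by leaving the manifold is
$$N(w,t)=f(\psi(w)+tv(w))-F(w+te).$$
Its contribution to a central difference, and the mean contribution at scale $j$, are
$$Z(w,r)=\frac{N(w,r)-N(w,-r)}{2r},\qquad Z_j(w)=\mathbb E_UZ(w,r_jU).$$
The next lemma shows that these errors cancel. The reason is that, at most scales, the tangent lines at $\psi(w)$ and $\psi(w+2re)$ nearly meet. A forward error at one point is thus nearly a backward error at the other.

**Lemma 3.3.** *If $\alpha=1/2$, then $|Z|\le\delta$ and*
$$\mathbb E_w\Big(\frac1J\sum_{j=1}^JZ_j(w)\Big)^2\le C\delta^2J^{-1/4}.$$

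*Proof.* Taylor's formula for $\psi$ and A4 give
$$|N(w,t)|\le\delta|t|,\qquad|N(w+\tau e,t)-N(w,t+\tau)|\le\delta(|t\tau|+\tau^2)^{1/2}.\tag{5}$$
In the second inequality the two values of $F$ cancel. The choice of $s$ keeps all distances at which we use A4 below $1$. The first inequality gives $|Z|\le\delta$.

*Continuity at one scale.* We have $Z_i(w)=\int N(w,t)k_i(t)\,dt$, where $k_i(t)=1/(2tr_i)$ for $r_i\le|t|\le2r_i$ and $k_i=0$ elsewhere. This kernel has $L^1$ norm at most $1/r_i$ and total variation at most $C/r_i^2$. By (5) and a shift of the integration variable,
$$|Z_i(w+\tau e)-Z_i(w)|\le C\delta(|\tau|/r_i)^{1/2}\qquad\text{for }|\tau|\le4r_i.\tag{6}$$

*Distance between tangent lines.* Define
$$\begin{aligned}\theta(w,r)&=r^{-2}\big\|\psi(w)+rv(w)-\psi(w+2re)+rv(w+2re)\big\|\\&=\Big\|\int_{-1}^1t\,\partial_e^2\psi\big(w+r(1+t)e\big)\,dt\Big\|.\end{aligned}$$
The second equality is an integration by parts. The kernel $t\mathbf 1_{[-1,1]}(t)$ has mean zero and bounded variation. Its Fourier transform is therefore at most $C\min\{|\xi|,|\xi|^{-1}\}$ in modulus, and the squares of its dyadic dilates have a bounded sum.

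For each fixed $U$, apply Plancherel's identity to $\partial_e^2\psi$ restricted to the $(s/d)$-neighborhood of the support of $p$. Lemma 3.2 then yields
$$\sum_{j=1}^J\mathbb E\,\theta(w,r_jU)^2\le C\beta^2.\tag{7}$$

*Correlation between scales.* Let $i\le j$, $r=r_jU$ and $G(w)=N(w,-r)/(2r)$. Both $N(w,r)$ and $N(w+2re,-r)$ contain the same value $F(w+re)$. Hence A4 gives
$$\big|Z(w,r)-G(w+2re)+G(w)\big|\le\tfrac12H\theta(w,r)^{1/2}.$$
Since $|G|\le\delta/2$, inequalities (4) and (6) give
$$\Big|\int pZ_i\,\big(G(\cdot+2re)-G\big)\Big|=\Big|\int\big((pZ_i)(\cdot-2re)-pZ_i\big)G\Big|\le C\delta^22^{-(j-i)/2}.$$
Consequently,
$$|\mathbb EZ_iZ_j|\le C\delta^22^{-(j-i)/2}+\delta H\,\mathbb E\,\theta(w,r_jU)^{1/2}.$$
Sum over $i\le j$ and multiply by $2/J^2$. The first term contributes at most $C\delta^2/J$. By (7) and Jensen's inequality, the second contributes at most $C\delta H(\beta^2/J)^{1/4}\le C\delta^2J^{-1/4}$. ∎

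**Theorem 3.4.** *Assume A1–A4 with $\alpha=1/2$. Run the iteration of Lemma 2.1 with gradients from Algorithm 1, and output a uniformly random point among $x_0,\dots,x_{K-1}$. The output is $\epsilon$-critical with probability at least $4/5$. The method uses*
$$2\lceil16L\Delta\epsilon^{-2}\rceil\ \text{retractions}\quad\text{and}\quad O\big(d(1+dH^2\beta\epsilon^{-2})\lceil L\Delta\epsilon^{-2}\rceil\big)\ \text{function evaluations}.$$

*Proof.* Each quotient in Step 2 is a central difference of $F$ plus $Z(w,r)$. By (3), the central difference is within $8s(L+\beta\|\operatorname{grad}f(x)\|)$ of the $l$th coordinate of $\operatorname{grad}f(x)$. These errors form a vector of norm at most $0.08(\epsilon+\|\operatorname{grad}f(x)\|)$.

Given $w$, the $q$ values of $Z$ are independent, bounded by $\delta$, and have mean $J^{-1}\sum_jZ_j(w)$. By Lemma 3.3, their average has second moment at most $C\delta^2/q$. Therefore
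$$\mathbb E\|g-\operatorname{grad}f(x)\|^2\le\tfrac1{32}\big(\epsilon^2+\|\operatorname{grad}f(x)\|^2\big)+Cd\delta^2/q.$$
This implies (1) when $C_*$ is large. Lemma 2.1 and Markov's inequality give the success probability. Each iteration uses two retractions and $2dq$ evaluations. ∎

**Remark 3.5.** The order $\epsilon^{-2}$ cannot be improved in high dimension. In Lemma 2.2, take $g(x,y)=y$ and $\varphi=F$. A retraction is then a first-order query to $F$, and the $\Omega(\epsilon^{-2})$ bound of [5] for randomized methods applies.

## 4 A lower bound for deterministic methods

We now show that randomization is essential in Theorem 3.4. Up to scaling, the objective in this section is the explicit function
$$g(x,y_1,y_2)=y_1+\operatorname{sq}(y_2).$$
Only the manifold is unknown, so evaluating the objective provides no information.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\le1/2$, $\epsilon\le c$, $T=\lfloor c\Delta\epsilon^{-2}\rfloor\ge2$ and $d\ge CT\log T$. For every deterministic method, there is an instance in $\mathbb R^{d+2}$ satisfying A1–A4 with $L=\beta=H=1$ on which the method needs more than $\lfloor d/4\rfloor T$ retractions to find an $\epsilon$-critical point.*

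The construction has two parts. One is flat in each coordinate near zero. The other supplies a slope in the first coordinate that has not yet moved. For $z\in\mathbb R^T$, let
$$B_i(z)=-z_i\,\chi(z_i^2/16)\;\chi\Big(\sum_{j<i}\chi(z_j-5)^2\Big),\qquad B=\sum_{i=1}^TB_i.$$
The support of $B_i$ lies in $\{|z_i|\le4,\ z_j\ge5\text{ for all }j<i\}$, so the supports are pairwise disjoint. On the support of $B_i$, the inner sum is at most $1$, and hence has bounded gradient and Hessian. Thus $|B|$, $\|\nabla B\|$ and $\|\nabla^2B\|$ are at most an absolute constant $C_1$.

Fix a smooth nonincreasing function $a$ with bounded first and second derivatives. We require that $a=0$ on $[-1,1]$, that $a'\le-C_1-1$ on $(-\infty,-2]\cup[2,6]$, and that $a$ be constant on $[7,\infty)$. Set $A(z)=\sum_ia(z_i)$.

**Lemma 4.2.** *If $z_T\le6$, there is an index $i$ with $z_i\le6$ and $\partial_i(A+B)(z)\le-1$.*

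*Proof.* If some $z_i$ lies in $(-\infty,-2]\cup[2,6]$, that index works. Otherwise, let $i$ be the first index with $|z_i|<2$. All earlier coordinates exceed $6$, so $B=-z_i$ near $z$. The claim follows from $a'\le0$. ∎

*Proof of Theorem 4.1.* Let $U$ have orthonormal columns $u_1,\dots,u_T\in\mathbb R^d$. Put $r=C_2\sqrt T$ and $\rho(x)=\chi(\|x\|^2/(4r^2))\,x$. The map $\rho$ is the identity for $\|x\|\le r$, and satisfies $\|\rho\|\le2r$, $\|D\rho\|\le C$ and $\|D^2\rho\|\le C/r$. Define
$$F_0(x)=(A+B)(U^T\rho(x))+\|x\|^2/24.$$
Since $\|\nabla A\|\le C\sqrt T$, the Hessian of $F_0$ is bounded by an absolute constant. Also $F_0(0)-\inf F_0\le CT$.

For $\|x\|\ge r$, we have $\|\nabla F_0\|\ge r/12-C\sqrt T\ge1/2$ when $C_2$ is large. For $\|x\|<r$ with $\langle u_T,x\rangle\le6$, Lemma 4.2 gives an index with $\langle\nabla F_0,u_i\rangle\le-1/2$. Hence
$$\langle u_T,\rho(x)\rangle\le6\quad\Longrightarrow\quad\|\nabla F_0(x)\|\ge1/2.\tag{8}$$

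For $0<\lambda\le1$, write $z(x)=U^T\rho(x/\lambda)$ and $b(x)=\lambda^2B(z(x))$. Set
$$\varphi(x)=\big(\lambda^2A(z(x))+\|x\|^2/24,\ \ b(x)|b(x)|\big).$$
Then $g(x,\varphi(x))=\lambda^2F_0(x/\lambda)$, and Lemma 2.2 applies with an absolute $\Lambda$. Take $\lambda=7\Lambda^2\epsilon$ and start above $x=0$. A2 holds if $c$ is small.

We choose $U$ during the run. Divide the retraction calls into $T$ stages of $\lfloor d/4\rfloor$ calls. In stage $i$, answer with the value and differential of $\varphi$ after deleting the terms $a(z_j)$ and $B_j$ for $j\ge i$. These answers use only $u_1,\dots,u_{i-1}$.

At the end of stage $i$, choose a unit vector $u_i$ such that:

- $u_i$ is orthogonal to $u_1,\dots,u_{i-1}$ and to all queries of stage $i$;
- $|\langle u_i,\rho(x/\lambda)\rangle|\le1/2$ for every earlier query $x$.

The first condition leaves a subspace of dimension at least $d/2$. By the spherical cap bound [1], a uniform unit vector in it violates the second condition for a given query with probability at most $2e^{-d/(64r^2)}$. There are at most $dT/4$ queries, so $u_i$ exists when $d\ge CT\log T$.

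It remains to check that the answers agree with the final instance. At a query of stage $i$, we have $z_i=0$ and $|z_j|\le1/2$ for $j>i$. All deleted terms, except possibly $B_i$, therefore vanish nearby. If the point is outside the support of $B_i$, the answer is correct. If it is inside, all other $B_j$ vanish nearby, and $b=0$ at the point. Then $b|b|$ and its gradient $2|b|\nabla b$ are both zero, as answered.

Every query, and the starting point, has $|z_T|\le1/2$. By (8), the gradient of $\lambda^2F_0(\cdot/\lambda)$ there has norm at least $\lambda/2>3\Lambda^2\epsilon$. By Lemma 2.2, none of these points is $\epsilon$-critical. ∎

**Remark 4.3.** If the run makes finitely many evaluations, the manifold and the retraction can be taken $C^\infty$. Choose $\eta>0$ smaller than every nonzero value of $|b|$ at a retraction or evaluation query. Replace $b|b|$ by $b|b|(1-\chi(b^2/\eta^2))^2$, and add $b(x)\chi(b(x)^2/\eta^2)$ to $g$. The function $g(x,\varphi(x))$ and all answers are unchanged, and a single absolute $\Lambda$ serves for every $\eta$.

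## 5 A lower bound for randomized methods

The preceding instance hides its gradient on a hyperplane, which a random perturbation leaves. Below the exponent $1/2$, the gradient can also be hidden from randomized queries.

**Theorem 5.1.** *There is an absolute $\epsilon_0>0$ with the following property. For every $\alpha<1/2$, there is $c(\alpha)>0$ such that, for all sufficiently large $d$, the following holds for some $n$ and some fixed $f:\mathbb R^n\to\mathbb R$. For every randomized method using at most $d^{c(\alpha)}$ retractions, there is a $C^2$ manifold with a retraction, satisfying A1–A4 with $L=\Delta=\beta=H=1$, on which the method finds an $\epsilon_0$-critical point with probability at most $1/4$.*

We write a hidden linear function $\langle u,\xi\rangle$ as a limit of staircases and store these in the normal coordinates of a graph. A staircase exposes $u$ through its gradient only on its narrow ramps. We add random masks so that the ramps cannot be located by bisection.

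### 5.1 One masked staircase

Let $d\ge3$, and let $k$ be the number of queries. Take an integer $P\ge100k$, a scale $\sigma\in[e^{-P},1]$, and $m=\lceil10k\log P\rceil\le P^2$.

Choose a smooth function $S$ with $S=0$ on $[0,1-1/P]$, $S(t+1)=S(t)+1$, $0\le S'\le CP$ and $|S''|\le CP^2$. The intervals $(i-1/P,i)$, $i\in\mathbb Z$, are its *ramps*. Outside them, $S(t)=\lfloor t\rfloor$ and $S'(t)=0$.

Draw the following independently:

- phases $\theta_0,\dots,\theta_m$, uniform in $\{0,1/P,\dots,1-1/P\}$;
- directions $w_1,\dots,w_m$, each obtained by rounding a uniform unit vector to a fixed $(P^2\sqrt d)^{-1}$-net of the sphere with at most $(3P^2\sqrt d)^d$ points;
- integer heights $a_{l,i}$, for $1\le l\le m$ and $|i|\le P^4/\sigma+2$, with $\Pr(a_{l,i}=a)$ proportional to $e^{-|a|/k}$.

For $\|\xi\|\le1$, put $t(\xi)=\langle u,\xi\rangle/\sigma$ and $z_l(\xi)=P^4\langle w_l,\xi\rangle/\sigma+\theta_l$. Call $i=\lfloor z_l(\xi)\rfloor$ the *cell* of $\xi$ for mask $l$. Define
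$$M_l(\xi)=a_{l,i}+(a_{l,i+1}-a_{l,i})\big(S(z_l(\xi))-i\big),$$
$$V(\xi)=\sigma\Big(S(t(\xi)+\theta_0)+\sum_{l=1}^mM_l(\xi)\Big).$$
These functions are smooth. We call the draw *bounded* if all heights have modulus at most $P^3$. For a bounded draw and $\|u\|\le2$,
$$|V-\langle u,\cdot\rangle|\le\sigma P^6,\qquad\|\nabla V\|+\|\nabla^2V\|\le CP^{15}/\sigma.\tag{9}$$

The *idealized answer* at $\xi$ is the value and gradient of $V$, with the staircase term replaced by the constant $\lfloor t(\xi)+\theta_0\rfloor$. It equals the true answer unless $t(\xi)+\theta_0$ lies in a ramp. We call a set of queries *uninformed* if the projection of $u$ onto its span has norm at most $\mu=10\sqrt{k/d}$.

**Lemma 5.2.** *Fix $u$. Let a deterministic strategy make $k$ adaptive queries and receive idealized answers. With probability at least $1-11k/P$, the draw is bounded and, if the queries are uninformed, all idealized answers are true.*

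*Proof.* The draw is unbounded with probability at most $2P^2(2P^4e^P+5)e^{-P^3/k}\le1/P$.

Call two queries *far* if their distance is at least $\sigma/(\mu P)$. Call mask $l$ *clean* if no query so far has $z_l$ in a ramp, and no two far queries share a cell. Whenever a mask ceases to be clean, reveal all its data to the strategy. At each query, also reveal the integer
$$v=\lfloor t(\xi)+\theta_0\rfloor-\lfloor t(\xi)\rfloor+\sum_{l\text{ clean}}a_{l,\lfloor z_l(\xi)\rfloor}.$$
Clean masks have zero gradient at the queries, so this record determines the idealized answers.

*Some mask stays clean.* Consider first a fixed sequence of queries. A given query lies in a ramp of mask $l$ with probability at most $1/P$. If two far queries share a cell, the unit vector $e$ along their difference satisfies
$$|\langle w_l,e\rangle|\le\mu P^{-3}\le(P^2\sqrt d)^{-1}.$$
This has probability at most $2/P^2$, because a coordinate of a uniform unit vector has density at most $\sqrt d/2$. Each query thus spoils the mask with probability at most $1/P+2k/P^2\le1/(4k)$.

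Now prescribe a sequence of $k$ integers and feed it to the strategy in place of the values $v$. Given the record of this modified run, the pairs $(w_l,\theta_l)$ of the clean masks are independent. Each has its original law conditioned on being clean, an event of probability at least $3/4$. At each step, these masks are therefore spoiled independently, each with probability at most $1/(3k)$. Comparison with independent coins shows that all masks are spoiled with probability at most $3^{-m}$.

Bounded draws produce at most $(2P^5+2)^k\le P^{6k}$ sequences of values $v$. In the actual run, the probability that the draw is bounded and no mask stays clean is thus at most $P^{6k}3^{-m}\le1/P$.

*A clean mask hides $\theta_0$.* Call a phase $\theta$ *safe* for a query if $\operatorname{dist}(t(\xi)+\theta,\mathbb Z)>1/P$. Each query has at most three unsafe phases.

Fix all pairs $(w_l,\theta_l)$, $l\ge1$. Consider a partial record whose queries are uninformed and for which some mask $l$ is clean. Let $\theta,\theta'$ be safe for all its queries. Two queries in the same cell of mask $l$ are not far, so their values of $t$ differ by less than $1/P$. Hence
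$$\lfloor t+\theta\rfloor-\lfloor t+\theta'\rfloor\in\{-1,0,1\}$$
is the same for all queries in one cell. Add this number to the height of that cell, and change $\theta_0$ from $\theta$ to $\theta'$. The record is unchanged.

This operation is injective and alters at most $k$ heights, each by at most one. The likelihoods of the record under $\theta$ and $\theta'$ therefore differ by a factor of at most $\exp(1)$.

The record determines the next query, and at least $P-3k$ phases are still safe. The conditional probability that $\theta_0$ first becomes unsafe at that query is thus at most $3\exp(1)/(P-3k)\le9/P$. Safe phases avoid the ramps. Summing over the queries gives a total failure probability of at most $(9k+2)/P$. ∎

### 5.2 Proof of Theorem 5.1

**Parameters.** Fix $\alpha'\in(\alpha,\frac12)$. Since $\alpha'<1/2$, there is $\kappa\in(1,2]$ with
$$\iota=1-\alpha'(1+\kappa)>0.$$
Choose $b=b(\alpha)$ such that $b\iota\kappa^{j-1}\ge15(1+j)$ for all $j\ge1$. Set
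$$k=\Big\lfloor\tfrac1{100}(d/5)^{1/(2b+1)}\Big\rfloor,\qquad P_j=100k\,2^j,\qquad\sigma_j=P_0^{-b\kappa^j}.$$
For large $d$ and all $j\ge1$,
$$\sigma_j\ge e^{-P_j},\qquad\sigma_{j-1}^\iota\le P_j^{-15},\qquad\mu<\sigma_0/2<10^{-3}.\tag{10}$$

Draw $u\sim\mathcal N(0,I/d)$. For $j\ge1$, let $V_j$ be a masked staircase with parameters $P_j,\sigma_j$ and its own independent draw. Let
$$V_0(\xi)=\langle u,\xi\rangle\big(1-\chi(\langle u,\xi\rangle^2/\sigma_0^2)\big).$$
Call the data *valid* if $\frac12\le\|u\|\le2$ and every draw is bounded.

**Encoding.** For $j\ge1$, put $\gamma_j=\sigma_jP_j^{-16}$ and $\nu_j=2\sigma_{j-1}P_j^6$. Define
$$y_0=V_0|V_0|,\qquad y_j=\gamma_j(V_j-V_{j-1}).$$
For valid data, (9) and (10) give $|V_j-V_{j-1}|\le\nu_j$ and $|y_j|\le\sigma_j$. The first two derivatives of $y_j$ are bounded by $C/P_j$, and those of $y_0$ by $C$.

On $\ell^2$, define a function that does not depend on the data:
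$$\mathcal D(y_1,y_2,\dots)=\sum_{j\ge1}\max\{-\nu_j,\min\{\nu_j,y_j/\gamma_j\}\}.$$
Its $j$th term is $\alpha'$-Hölder with constant at most
$$\gamma_j^{-\alpha'}(2\nu_j)^{1-\alpha'}\le4\sigma_{j-1}^\iota P_j^{14}\le4/P_j.$$
Thus $\mathcal D$ is $\alpha'$-Hölder with constant at most $1$. For valid data, the sum telescopes:
$$\operatorname{sq}(y_0(\xi))+\mathcal D(y_1(\xi),y_2(\xi),\dots)=\langle u,\xi\rangle.\tag{11}$$

**Reduction to finitely many coordinates.** We use the following case of the theorem of Hunt and Kaloshin [8].

> Let $X$ be a compact subset of a real Hilbert space with finite upper box dimension. Suppose that $X$ lies within distance $\eta$ of a subspace of dimension $\eta^{-o(1)}$ as $\eta\to0$. Then, for each $0<\vartheta<1$, there are an integer $p$, a bounded linear map $\pi$ into $\mathbb R^p$, and a constant $C_X$ such that $\|y-y'\|\le C_X\|\pi y-\pi y'\|^\vartheta$ on $X$.

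Let $X_J$ be the set of tails $y^{>J}=(0,\dots,0,y_{J+1}(\xi),y_{J+2}(\xi),\dots)$ over all valid data and all $\|\xi\|\le1$. Let $X$ be the closure of $\bigcup_{J\ge0}X_J$. In checking the hypotheses, we allow implied constants to depend on $d$ and $\alpha$.

Since $|y_j|\le\sigma_j$, the set $X$ is compact. It lies within $\eta$ of the span of the first $j_\eta=O(\log\log(1/\eta))$ coordinate vectors.

At a given $\xi$, each mask uses only two consecutive heights. Every point of $X_J$ is therefore attained by data whose heights are $2$-periodic in the cell index. There are $\exp(O(j^2))$ such draws at level $j$. For fixed draws, the sequence $(y_j)$ is uniformly Lipschitz in $(u,\xi)$. Hence $X$ can be covered by $\exp(O(j_\eta^3))\,\eta^{-2d}$ balls of radius $O(\eta)$, and its upper box dimension is at most $2d$.

Apply the theorem with $\vartheta\alpha'>\alpha$. The function $\mathcal D\circ\pi^{-1}$ is $\vartheta\alpha'$-Hölder on $\pi(X)$, and the diameter of $\pi(X_J)$ tends to zero. For large $J$, this function is therefore $\alpha$-Hölder on $\pi(X_J)$ with constant $1$. Fix such a $J$ that also satisfies $\|\pi\|/P_J\le1$. By McShane's theorem [12], the function extends from $\pi(X_J)$ to a function $\widetilde{\mathcal D}$ on $\mathbb R^p$ with the same Hölder constant.

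**The instance.** For $x\in\mathbb R^d$, put $\xi=x/\sqrt{1+\|x\|^2}$. Define
$$\varphi(x)=\big(\|x\|^2/2,\ y_0(\xi),\dots,y_J(\xi),\ \pi y^{>J}(\xi)\big),$$
$$g(x,\zeta,y_0,\dots,y_J,z)=\zeta-\operatorname{sq}(y_0)-\mathcal D(y_1,\dots,y_J,0,\dots)-\widetilde{\mathcal D}(z).$$
By (11),
$$F(x)=g(x,\varphi(x))=\|x\|^2/2-\langle u,\xi\rangle.$$
For valid data, $\varphi$ is $C^2$ and Lemma 2.2 applies with an absolute $\Lambda$. We start above $x=0$. Since $F(0)-\inf F\le2$, A2 holds with $\Delta=1$. The objective does not depend on the data, so its evaluations reveal nothing.

Suppose that $\|\nabla F(x)\|=\|x-D\xi(x)u\|\le10^{-3}$. Then $\|x\|\le3$, so $D\xi(x)\succeq I/32$. It follows that $\langle u,x\rangle\ge1/128-2\cdot10^{-3}$, and hence
$$\langle u,\xi\rangle\ge10^{-3}.\tag{12}$$
By Lemma 2.2, every $\epsilon_0$-critical point satisfies (12), where $\epsilon_0=10^{-3}/(3\Lambda^2)$.

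**The run.** Count the starting point as a query, and allow $k-1$ retractions. Run the method with replies computed from the idealized answers for $V_j$, $j\ge1$, and with $V_0$ replaced by zero. If a reply is impossible for a valid instance, let the method continue in any fixed way.

This run depends on $u$ only through its inner products with the queries. The coordinates of $u$ along the successively orthonormalized queries are therefore independent $\mathcal N(0,1/d)$ variables. By Markov's inequality, the queries are uninformed with probability at least $0.99$. For large $d$, we also have $\frac12\le\|u\|\le2$ with probability at least $0.99$.

For each $j\ge1$, apply Lemma 5.2 conditionally on $u$, the other levels, and the random choices of the method. The exceptional probabilities sum to at most $\sum_{j\ge1}11k/P_j=0.11$.

Thus, with probability at least $0.87$, the data are valid, the queries are uninformed, and all idealized answers are true. By (10), $V_0$ then vanishes near every query, so this run coincides with the real one. Every query has $|\langle u,\xi\rangle|\le\mu<10^{-3}$, so by (12) none is $\epsilon_0$-critical.

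By averaging, the method fails with probability at least $0.87$ on some valid instance. Finally, $k-1\ge d^{1/(2b+2)}$ for large $d$. ∎

## 6 Conclusions

The table summarizes the worst-case number of retractions in high dimension, with the problem constants fixed. The two $O(d\epsilon^{-2})$ upper bounds are attained by Int-RFD [14].

| | $\alpha>1/2$ | $\alpha=1/2$ | $\alpha<1/2$ |
|---|---|---|---|
| Deterministic | $\Theta(\epsilon^{-2})$ | $\Theta(d\epsilon^{-2})$ | $\Theta(d\epsilon^{-2})$ |
| Randomized | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ | at least $d^{c(\alpha)}$ |

A dimension-free retraction count is thus available to deterministic methods exactly when $\alpha>1/2$, and to randomized methods exactly when $\alpha\ge1/2$. The square-root singularities of low-rank problems sit at the one exponent where these two answers differ.

These are oracle complexity results, and we report no numerical experiments. The lower bounds treat the manifold as a black box, so explicit manifolds may allow further savings. Our methods use the problem constants, and Algorithm 1 takes exponentially small steps, which require high precision. For $\alpha<1/2$, the exponent $c(\alpha)$ is not optimized. The exact dependence on $d$ for randomized methods remains open, as does a version of Theorem 5.1 for $C^\infty$ manifolds.
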